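# How Much a Multiproduct Monopolist Learns About a Deterministic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a monopolist who sells a fixed number $n\ge 2$ of goods at known constant unit costs, chooses markups in $[0,1]^n$, and learns about a bounded deterministic demand by experimenting with prices. Demand is assumed only to obey the law of demand. It may be discontinuous, and profit may have any number of peaks. When the sales of each good are observed, the expected long-run loss per period of an optimizing Bayesian firm with discount factor $\delta$ is at most of order $(1-\delta)^{1/n}$ for every prior, and some priors attain this order. The minimax regret over $T$ periods is of exact order $T^{1-1/n}$. These are also the rates for Lipschitz demand, so discontinuities do not raise the worst-case order of the cost of learning. When the firm observes only the profits of $m$ product lines, the same statements about loss and regret hold with $n$ replaced by $2n-m$.

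JEL Classification: D42, D83

Key words: Price experimentation, multiproduct monopoly, law of demand, incomplete learning, minimax regret.

## Introduction

A firm that does not know its demand can find out about it by changing its prices. Every trial at a bad price costs some profit, so the firm may settle down before it has found the best one. Rothschild [1974] and McLennan [1984] established this for noisy demand. Aghion-Bolton-Jullien [1988] showed that noise is not needed, and isolated two obstacles to learning a deterministic demand. One is discontinuity, which makes even a small price change risky. The other is non-concavity, which can put the best price far from any price known to be good. Aghion-Bolton-Harris-Jullien [1991] then proved that the maximum is eventually attained when a deterministic payoff is analytic, or smooth and quasi-concave.

These results say when the loss from incomplete learning is zero. The present paper asks how large it can be when both obstacles are present and the prior is unrestricted. We consider a firm with several products, for which it is particularly hard to justify assuming either obstacle away.

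A rough calculation suggests what non-concavity alone can do. Suppose that profit is a Lipschitz function of $n$ prices. A peak of height $\eta$ can be hidden in any of about $\eta^{-n}$ places on a plateau. Looking in one place costs about $\eta$ and yields $\eta/(1-\delta)$ with probability $\eta^n$. The firm will not look if $\eta$ is small compared with $(1-\delta)^{1/n}$.

Discontinuities appear to make matters much worse. Take a consumer who buys one of two goods, valued at $v_1$ and $v_2$. She switches when $p_1-p_2$ crosses $v_1-v_2$, and profit then jumps by the difference between the two margins. A trial on the wrong side of this line causes a loss of order one, however small the price change. In a market with many consumers such jumps can be dense and can lie along unknown surfaces. Moreover, the nearly optimal prices may fill only a thin needle, of length $\eta$ and width $\eta^2$.

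We show that the rough calculation nevertheless gives the right answer, provided the firm records its sales good by good. More generally, suppose that the goods are grouped into $m$ product lines and that the firm sees the profit of each line. Put

$$d=2n-m .$$

Assume $n\geq2$, known constant unit costs, markups in $[0,1]^n$, and a deterministic demand with values in $[0,1]^n$ that obeys the law of demand. Then, with constants $c,C>0$ depending only on $n$:

1. Under every prior and every optimal policy, profit converges, and its limit falls short of the full-information profit by at most $C(1-\delta)^{1/d}$ in expectation. For each $\delta$ there is a prior under which it falls short by at least $c(1-\delta)^{1/d}$ with certainty.
2. One pricing rule, which uses no prior, loses at most $CT^{1-1/d}$ over the first $T$ periods, for every $T$ and every demand. No rule can guarantee a loss below $cT^{1-1/d}$.

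The table compares the exponent $d$ with the one for demand with a known, sufficiently large, Lipschitz constant.

| The firm observes | sales of each good | profits of $m$ lines | total profit |
|---|---|---|---|
| Lipschitz demand | $n$ | $n$ | $n$ |
| Law of demand only | $n$ | $2n-m$ | $2n-1$ |

Thus detailed sales data are a complete substitute for Lipschitz continuity, as far as these rates are concerned.

Several earlier papers are close to this one. Kleinberg-Leighton [2003] found the regret, of order $\log\log T$, for one good and a common reservation value, which is the leading example of Aghion-Bolton-Jullien. The upper bound in the first row of the table is a known result on noise-free Lipschitz optimization (Gokcesu-Gokcesu [2022]).

Discontinuous payoffs of several variables have been studied in online contract design, where the data are noisy. Zhu et al. [2023] showed that a small concession to the other party protects the payoff against still smaller errors. In our terms this yields a grid of order $\eta^{-(2n-1)}$ prices, one of which is within order $\eta$ of the optimum. Lemma 1 below is a version of their observation. Ai, Simchi-Levi and Zhong [2026] used the parametrization of a monotone graph due to Minty [1962] to obtain the minimax rate under noise, $T^{(n+1)/(n+2)}$ up to logarithms with $n$ free payments. We use the same parametrization in a volume estimate.

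With exact data, however, counting trials is not enough. A search of $\eta^{-n}$ trials, each of which may fall off a cliff, guarantees a regret of only $T^{n/(n+1)}$. We must show that the average trial can be made to cost $\eta$, as it would if demand were smooth. This is the role of the weighted packing inequality in Proposition 2, and of the search in Proposition 3, which learns how far it is safe to move in each direction. Our neighborhoods are analogues, for monotone maps, of the regions of Macbeath [1952]. The idea of searching through a hierarchy of such regions comes from Arya-da Fonseca-Mount [2017], who use it for a known convex body.

Section I sets out the model and an example that gives the lower bounds. Section II shows that no demand is worse than this example by more than a constant factor. Two technical proofs are in the appendix.

## I. An example of incomplete learning with several products.

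The firm sells $n\ge2$ goods. Prices are measured net of unit costs and chosen in $[0,1]^n$. A *demand function* is any map $D:[0,1]^n\to[0,1]^n$ that satisfies the law of demand:

$$(p-p')\cdot\big(D(p)-D(p')\big)\le 0\quad\text{for all }p,p'. \tag{1}$$

This covers any population of non-strategic consumers with quasi-linear preferences and bounded purchases, whether the goods are divisible or not, and whether they are substitutes or complements.[1] Profit is $\Pi(p)=p\cdot D(p)$, and $\Pi^*=\sup_p\Pi(p)$.

The goods are partitioned into non-empty lines $I_1,\dots,I_m$. After setting $p_t$ in period $t$, the firm observes $\sum_{i\in I_\ell}p_{t,i}D_i(p_t)$ for each $\ell$. When $m=n$, all our results also hold if it observes $D(p_t)$ itself.

A *policy* chooses each price as a measurable, possibly random, function of past observations. Its *regret* against $D$ is
$$R_T=\mathbb E\sum_{t=1}^T\big(\Pi^*-\Pi(p_t)\big).$$
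A *prior* is a random demand function, jointly measurable in the state and the price.[2] Given a prior and $\delta\in(0,1)$, a policy is *optimal* if it maximizes $\mathbb E\sum_t\delta^{t-1}\Pi(p_t)$.

Throughout, $d=2n-m$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

Our example builds on the hidden hump in Section II of Aghion-Bolton-Jullien [1988]. The new feature is that consumers switch rapidly among the goods of a line in a way that leaves no trace in the accounts. This switching allows the hump to be very thin.

**Proposition 1:** There are constants $b,G,c_0,\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ there are $K\ge c_0\eta^{-d}$ disjoint sets of prices $A_1,\dots,A_K$, and demand functions $D^0,D^1,\dots,D^K$, such that:

(a) Under $D^0$, profit equals $n/8$ on every $A_k$. Its maximum is $n/8+b\eta$, attained at $(1,\dots,1)$.

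(b) Outside $A_k$, the functions $D^k$ and $D^0$ give the same profit on every line.

(c) Under $D^k$ with $k\geq1$, we have $n/8+2b\eta\le\Pi^*\le n/8+G\eta$.

If $m=n$, then $D^k=D^0$ outside $A_k$, and each $D^k$ is $C$-Lipschitz and equal to minus the gradient of a convex function.

**Proof:** Let $\varphi(u)=(1-u)/2$ on $[0,\frac12]$ and $\varphi(u)=1/(8u)$ on $[\frac12,1]$. Its values lie in $[\frac18,\frac12]$ and its slope is at most $-\frac18$. Also $u\varphi(u)\le\frac18$, with equality on $[\frac12,1]$. Put
$$D^0(p)=\big(\varphi(p_1),\dots,\varphi(p_n)\big)+b\eta\,(4p_1-3)^+e_1,$$
where $e_i$ is the $i$-th unit vector. Profit is $n/8$ on $O=(\frac12,\frac34)^n$, and its maximum is as stated in (a). For $b\le1/64$ and $\eta\le1$,

$$(p-p')\cdot\big(D^0(p)-D^0(p')\big)\le-|p-p'|^2/16. \tag{2}$$

Let $s_\ell=\sum_{i\in I_\ell}p_i$, and let $\theta_i=p_i/s_\ell$ for $i\in I_\ell$. The *needle* around a price $\bar p$ with coordinates $(\bar s,\bar\theta)$ is
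$$A=\{p:\ |s_\ell-\bar s_\ell|<\eta\text{ for all }\ell,\quad |\theta_i-\bar\theta_i|<\eta^2\text{ for all }i\}.$$
The $m$ sums, together with $n-m$ of the ratios, are smooth coordinates on $O$. For small $\eta$, therefore, $O$ contains at least $c_0\eta^{-m}\eta^{-2(n-m)}=c_0\eta^{-d}$ disjoint needles. We construct a demand function for each of them.

Fix a smooth non-decreasing $\chi$ with $|\chi|\le2$ and $\chi(u)=u$ on $[-1,1]$. For $i\in I_\ell$ let
$$L_i(p)=s_\ell^2\,\nabla\theta_i=s_\ell e_i-p_i\sum_{k\in I_\ell}e_k .$$
This vector is linear in $p$ and contributes zero profit to every line. Define
$$V(p)=\sum_i\chi\Big(\frac{\theta_i-\bar\theta_i}{\eta^2}\Big)L_i(p),$$
with a term set to zero when its $s_\ell$ is zero. Then $V$ is continuous, $|V|\le C$, and $V$ contributes zero profit to every line.

Next fix a smooth function $\beta$ with compact support in $(-1,1)^{m+n}$ whose gradient at $0$ is the first unit vector. Let
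$$W=\nabla_p\Big[\eta^2\beta\Big(\frac{s-\bar s}{\eta},\frac{\theta-\bar\theta}{\eta^2}\Big)\Big]$$
on $A$, and $W=0$ elsewhere. Then $|W|\le C$. Since $p\cdot\nabla\theta_i=0$, we have $|p\cdot W(p)|\le C\eta$ and $\bar p\cdot W(\bar p)=\eta\bar s_1\ge\eta/2$.

Write $H(\xi)=\eta^{-2}\sum_i(\nabla\theta_i\cdot\xi)^2$ on $A$, and $H=0$ elsewhere. At strictly positive prices, differentiation gives
$$\xi\cdot(\nabla V)\xi\ge\tfrac14H(\xi)-C|\xi|^2,\qquad |\xi\cdot(\nabla W)\xi|\le C\big(H(\xi)+|\xi|^2\big).$$
Choose a small constant $\nu$, and then $b$ much smaller than $\nu$. The field $-\nu V+4bW$ then has norm at most $\frac18$, and the quadratic form of its Jacobian is at most $|\xi|^2/16$. By (2), and by continuity at the boundary,
$$D=D^0-\nu V+4bW$$
is a demand function. It satisfies (b) and (c).

If $m=n$, every $\theta_i$ equals $1$, so $V=0$ and $H=0$. Then $D$ is a $C$-Lipschitz gradient field satisfying (1), which gives the last assertion. QED

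**Theorem 1:**

(a) For every $T$ and every policy, there is a demand function under which, with probability at least $\frac12$, none of the first $T$ prices earns more than $\Pi^*-cT^{-1/d}$. In particular $R_T\ge \frac c2T^{1-1/d}$.

(b) For every $\delta$ there is a prior with finite support for which an optimal policy exists, and every optimal policy almost surely satisfies $\Pi^*-\Pi(p_t)\ge c(1-\delta)^{1/d}$ for all $t$.

**Proof:** Draw demand uniformly from $D^1,\dots,D^K$, and condition on the policy's randomization. Until it enters the true needle, the firm follows the price sequence that it would follow under $D^0$. In each such period it earns at most $n/8+b\eta\le\Pi^*-b\eta$.

(a) Take $\eta=cT^{-1/d}$, with $c$ so small that $\eta\le\eta_0$ and $K\ge2T$. The first $T$ prices of the sequence meet at most half of the needles. Averaging over the randomization gives the claim for some $D^k$.

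(b) Take $\eta=c(1-\delta)^{1/d}$, with $c$ so small that $\eta\le\eta_0$ and $b(K-1)/2>G/(1-\delta)$. Let $t_1<t_2<\cdots$ be the dates at which the sequence enters a needle that it has not entered before.

At date $t_k$ the firm finds the true needle with probability $1/K$, and gains at most $G\eta$ per period from then on. With probability $(K-k)/K$ it has still not found it, and it earns $b\eta$ less than at $(1,\dots,1)$. Its expected gain over charging $(1,\dots,1)$ forever is therefore at most
$$\frac{\eta}{K}\sum_k\delta^{t_k-1}\Big[\frac G{1-\delta}-b(K-k)\Big].$$
For $j\le K$, the sum of the first $j$ brackets is at most $j\,[G/(1-\delta)-b(K-1)/2]<0$. The weights $\delta^{t_k-1}$ decrease, so summation by parts shows that the gain is negative whenever some needle is entered. Charging $(1,\dots,1)$ forever is thus optimal, and an optimal policy almost surely enters no needle. QED

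Two remarks are in order.

1) In part (b) the firm knows with certainty that better prices exist. Finding them is too expensive.

2) When $m=n$, the example uses neither discontinuities nor income effects. When $m<n$, demand is continuous but becomes very steep as $\eta$ falls, and it is not derived from quasi-linear preferences.

## II. Arbitrary demand functions.

We now allow every demand function that satisfies (1).

**Theorem 2:** There is a deterministic policy such that $R_T\le CT^{1-1/d}$ for every $T$ and every demand function.

We begin with the observation that a price cut in proportion $\eta$ protects profit against errors of size $\eta^2$.

**Lemma 1:** Let $0<\eta\le1$ and $x^\circ,y^\circ,x,y\in[0,1]^k$. Suppose that $|x-(1-\eta)x^\circ|_\infty\le\eta^2$ and $(x-x^\circ)\cdot(y-y^\circ)\le\eta^2$. Then $x\cdot y\ge x^\circ\cdot y^\circ-4k\eta$.

**Proof:** Write $x-x^\circ=-\eta x^\circ+e$ with $|e|_\infty\le\eta^2$. The second hypothesis gives $x^\circ\cdot(y-y^\circ)\ge-(k+1)\eta$. Also $|(x-x^\circ)\cdot y|\le2k\eta$. QED

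If the firm freezes relative prices within each line, it sells $m$ composite goods whose sales it can infer from its accounts. We therefore study a map $q:U\to[0,1]^m$ on $U=(0,1)^m$ that obeys the law of demand and is observed at each price tried. Put $\pi(x)=x\cdot q(x)$.

For a price-quantity pair $z=(x,y)$ let $Q(z)=-x\cdot y$. Write
$$g(x)=(x,q(x)),\qquad \sigma(x,x')=Q\big(g(x)-g(x')\big).$$
The law of demand says that $\sigma\ge0$. The pairs that violate it by at most $\varepsilon$ form the set
$$\Gamma_\varepsilon=\{z\in U\times\mathbb R^m:\ Q(z-g(a))\ge-\varepsilon\ \text{ for all }a\in U\}.$$
For convex combinations $z=\sum\alpha_kz_k$ and $z'=\sum\alpha'_lz'_l$, expanding the quadratic form gives[3]

$$Q(z-z')=\sum_{k,l}\alpha_k\alpha'_lQ(z_k-z'_l)-\tfrac12\sum_{k,l}\alpha_k\alpha_lQ(z_k-z_l)-\tfrac12\sum_{k,l}\alpha'_k\alpha'_lQ(z'_k-z'_l). \tag{3}$$

We shall regard a price change as small when its product with the resulting change in quantities is small. Accordingly, define
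$$N_\varepsilon(x)=\{\xi:\ x\pm\xi\in U,\ \ \sigma(x+\xi,x-\xi)\le\varepsilon\},\qquad M_\varepsilon(x)=\operatorname{conv}N_\varepsilon(x).$$
These are symmetric neighborhoods of $0$. If $q(x)=(1,\dots,1)-x$, they are balls of radius $\sqrt\varepsilon/2$ away from the boundary. Near a large jump they are thin plates parallel to the jump. Two trials suffice to test whether a feasible $\xi$ belongs to $N_\varepsilon(x)$.

**Lemma 2:**

(a) For $0<t\le1$, $tN_\varepsilon(x)\subset N_{t\varepsilon}(x)$.

(b) Any two points of $x+N_\varepsilon(x)$ have $\sigma\le2\varepsilon$. If $z,z'$ are convex combinations of points $g(x+\xi)$ with $\xi\in N_\varepsilon(x)$, then $z\in\Gamma_\varepsilon$ and $Q(z-z')\le2\varepsilon$.

(c) If $x'\pm\xi\in x+M_\varepsilon(x)$ and $0<\gamma<1$, then $(1-\gamma)\xi\in N_{4\varepsilon/\gamma}(x')$. In particular $M_\varepsilon(x)\subset16N_\varepsilon(x)$.

**Proof:** (a) We have $\sigma(x+t\xi,x-t\xi)=2t\,\xi\cdot\big(q(x-t\xi)-q(x+t\xi)\big)$, and the scalar product is non-decreasing in $t$.

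(b) The four non-negative numbers $\sigma(x\pm\xi,x\pm\xi')$ add up to $\sigma(x+\xi,x-\xi)+\sigma(x+\xi',x-\xi')\le2\varepsilon$. The rest follows from (3).

(c) Choose convex combinations $z_\pm=(x'\pm\xi,y_\pm)$ as in (b), and put $q_\pm=q(x'\pm(1-\gamma)\xi)$. By (b),
$$\xi\cdot(y_--y_+)\le\varepsilon,\qquad \gamma\,\xi\cdot(y_+-q_+)\le\varepsilon,\qquad\gamma\,\xi\cdot(q_--y_-)\le\varepsilon .$$
Hence $2(1-\gamma)\,\xi\cdot(q_--q_+)\le2(1-\gamma)(1+2/\gamma)\varepsilon\le4\varepsilon/\gamma$. For the last claim take $x'=x$ and $\gamma=\frac12$, and apply (a). QED

For a symmetric convex set $E$, let $r(E)$ be its inradius. We measure the risk of experimenting near $x$ by
$$w_\varepsilon(x)=\min\Big\{1,\ \sqrt\varepsilon+\sup_{\xi\in N_\varepsilon(x)}|g(x+\xi)-g(x)|+\frac{\varepsilon}{r(M_\varepsilon(x))}\Big\}.$$
For the linear demand above and $\varepsilon=\eta^2$, about $\eta^{-m}$ neighborhoods fit in the interior of the cube, and each has risk about $\eta$. The total risk is $\eta^{1-m}$. The next result shows that no demand does worse.

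**Proposition 2:** Let $0<\rho\le1$ and $0<\varepsilon_0\le\min\{\varepsilon,\frac12\}$. Let $a_1,\dots,a_K\in[\varepsilon_0,1-\varepsilon_0]^m$ satisfy $a_j-a_i\notin\rho N_\varepsilon(a_i)$ whenever $i<j$. Then
$$\sum_iw_\varepsilon(a_i)\le C\rho^{-m}\Big(1+\log\frac\varepsilon{\varepsilon_0}\Big)^m\min\{1,\varepsilon\}^{-(m-1)/2}.$$

The proof is in the appendix. The idea is that a neighborhood which is thin in prices is wide in quantities. We attach to it a body of price-quantity pairs that nearly obey the law of demand, and project this body by Minty's map $(x,y)\mapsto x-y$. The projection has volume at least $c\,\varepsilon^{(m-1)/2}w_\varepsilon$, and the law of demand prevents many projections from overlapping.

The firm does not know these neighborhoods. The next result says that it can learn them as it goes, at no extra order of cost.

**Proposition 3:** Let $m\ge1$, $\eta\in\{\frac12,\frac14,\dots\}$ and $\lambda\in[0,1]$. There is a deterministic search which, for every $q$, tries at most $C\eta^{-m}$ prices $x_k\in U$, and these satisfy
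$$\sum_k\big(\lambda-\pi(x_k)\big)^+\le C\eta^{1-m},\qquad \sup_U\pi\le\max\big\{\lambda,\max_k\pi(x_k)\big\}+C\eta .$$

This proof is also in the appendix. Here $\lambda$ is a profit that the firm has already secured. For $m\ge2$, the search passes from coarse neighborhoods to fine ones and abandons those in which $\lambda$ is out of reach. After the first round, every trial lies well inside a neighborhood whose risk has already been measured.

**Proof of Theorem 2:** The policy works in phases $k=1,2,\dots$, with $\eta=2^{-k}$ in phase $k$. Let $\Theta$ be the set of $\theta\in[0,1]^n$ whose coordinates are multiples of $\eta^2$ and which have a coordinate equal to $1$ in each line. It has at most $C\eta^{-2(n-m)}$ elements. For $\theta\in\Theta$ and $x\in U$, put
$$p_i(x)=x_\ell\theta_i\quad(i\in I_\ell),\qquad q_\ell(x)=\frac1n\sum_{i\in I_\ell}\theta_iD_i(p(x)).$$
By (1), $q$ obeys the law of demand. The firm observes $q_\ell(x)$, since it is the profit of line $\ell$ divided by $nx_\ell$. Also $\pi(x)=\Pi(p(x))/n$.

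Let $\Pi^{(k)}$ be the highest profit obtained by the end of phase $k$, with $\Pi^{(0)}=0$. In phase $k$ the firm runs the search of Proposition 3 for each $\theta\in\Theta$, with $\lambda=\Pi^{(k-1)}/n$. It then charges the best price found so far for $\eta^{-d}$ periods.

Take any price $p^\circ$. There are $\theta\in\Theta$ and $x\in U$ with $|p(x)-(1-\eta)p^\circ|_\infty\le\eta^2$. To see this, let $x_\ell$ be the largest coordinate of $(1-\eta)p^\circ$ in line $\ell$ and round the ratios. If that coordinate is below $\eta^2$, take instead $x_\ell=\eta^2$ and all ratios in the line equal to $1$.

Lemma 1 gives $\Pi(p(x))\ge\Pi(p^\circ)-4n\eta$. Proposition 3 then gives
$$\Pi^*-\Pi^{(k)}\le C2^{-k},$$
which also holds for $k=0$. The regret in phase $k$ is therefore at most
$$C\eta^{-2(n-m)}\big(\eta^{1-m}+\eta\cdot\eta^{-m}\big)+C\eta\cdot\eta^{-d}\le C2^{k(d-1)}.$$
If period $T$ falls in phase $k$, then $T\ge2^{(k-1)d}$. Since $d\ge2$, summing over phases gives $R_T\le C2^{k(d-1)}\le CT^{1-1/d}$. QED

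A Bayesian firm need not follow this policy. But it is free to switch to it at any date, and that limits how much it can leave unlearned.

**Theorem 3:** For every prior, every $\delta\in(0,1)$ and every optimal policy, $\Pi(p_t)$ converges almost surely to a limit $\Pi_\infty$. If $H_\infty$ denotes the information in the firm's entire history, then
$$\mathbb E\big[\Pi^*-\Pi_\infty\mid H_\infty\big]\le C(1-\delta)^{1/d}\quad\text{almost surely.}$$

**Proof:** Write $\Pi_t=\Pi(p_t)$, $\hat\Pi_t=\max_{s\le t}\Pi_s$ and $\Pi_\infty=\lim\hat\Pi_t$. After date $t$ the firm could repeat its best past price forever. Optimality therefore implies
$$\sum_{k\ge1}\delta^{k-1}\mathbb E(\Pi_{t+k}-\hat\Pi_t)\ge0 .$$
Since $\Pi_s\le\hat\Pi_s$, it follows that
$$\mathbb E(\hat\Pi_{t+1}-\Pi_{t+1})\le\sum_{k\ge1}\delta^{k-1}\,\mathbb E(\hat\Pi_{t+k}-\hat\Pi_t).$$
The right side, summed over $t$, is at most $\sum_k\delta^{k-1}kn<\infty$. Hence $\Pi_t\to\Pi_\infty$ almost surely.

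Against any demand, the normalized discounted loss of the policy of Theorem 2 is
$$(1-\delta)^2\sum_{T\ge1}\delta^{T-1}R_T\le C(1-\delta)^{1/d},$$
by Jensen's inequality for the geometric distribution. The firm could start that policy after date $t$, on any event determined by its history $H_t$. Optimality thus gives
$$\mathbb E\Big[(1-\delta)\sum_{k\ge1}\delta^{k-1}(\Pi^*-\Pi_{t+k})\ \Big|\ H_t\Big]\le C(1-\delta)^{1/d}.$$
As $\Pi_{t+k}\le\Pi_\infty$, the same bound holds for $\mathbb E[\Pi^*-\Pi_\infty\mid H_t]$. Let $t\to\infty$ and apply the martingale convergence theorem. QED

By Theorem 1, neither Theorem 2 nor Theorem 3 can be improved by more than a constant factor.

## III. Conclusion.

For a firm with several products, the two obstacles to learning a deterministic demand are not equally serious. If sales are recorded good by good, non-concavity alone produces the worst possible order of loss, and discontinuities add at most a constant factor. If the accounts are aggregated, abrupt substitution within a line can conceal profitable prices, and each merger of two accounts raises the exponent $d$ by one. In both cases patience is a weak remedy: to halve the bound on the long-run loss, $1-\delta$ must be divided by $2^d$.

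These conclusions concern the worst demand or the worst prior, for a fixed number of goods. Our constants grow rapidly with $n$, and particular priors may allow much better learning. We have not determined the rate for $m<n$ when consumers are known to have quasi-linear preferences, a case in which only our upper bounds apply. Nor have we treated non-linear costs, to which Lemma 1 does not apply.

## Footnotes

[1] Add a consumer's two revealed preference inequalities at $p$ and $p'$, and sum over consumers. Ties may be broken in any way that depends only on the current price. Condition (1) can also hold in the presence of income effects; see Hildenbrand [1983].

[2] By Lemma 1, $\Pi^*$ is the supremum of $\Pi$ over rational prices, so it is a random variable.

[3] The set $\Gamma_\varepsilon$ is the enlargement of Burachik-Iusem-Svaiter [1997]. The use of (3) to place averages in it is the transportation formula of Burachik-Sagastizábal-Svaiter [1999].

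## Appendix

### Proof of Proposition 2:

Let $\langle z,z'\rangle=-\frac12(x\cdot y'+x'\cdot y)$ be the bilinear form of $Q$. Lemma 2 and Steps 1 to 4 below hold on any bounded open box $U$. We shall use the fact that

$$z,z'\in\Gamma_\varepsilon\ \Longrightarrow\ Q(z-z')\ge-4\varepsilon. \tag{A1}$$

Indeed, if $a$ is the midpoint of the two prices, then $Q(z-g(a))+Q(z'-g(a))=\frac12Q(z-z')$.

In Steps 1 to 3 we fix $x$ and translate coordinates so that $g(x)=0$. We write $N=N_\varepsilon(x)$, $M=M_\varepsilon(x)$ and $\sigma(a)=\sigma(a,0)$. Note that $\sigma(\xi,-\xi)=2\sigma(\xi)+2\sigma(-\xi)$.

**Step 1:** *Let $Y=\{v:(0,v)\in\Gamma_\varepsilon\}$. Then $|v\cdot\xi|\le3\varepsilon/2$ for $v\in Y$ and $\xi\in N$. Moreover, there is $\bar y$ such that $\bar y+v\in Y$ whenever $|v\cdot\xi|\le\varepsilon/(12(m+1))$ for all $\xi\in N$.*

Proof: Let
$$P=\operatorname{conv}\Big\{\frac{\varepsilon a}{\varepsilon+\sigma(a)}:\ a\in U\Big\}\subset U .$$
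By definition $Y=-\varepsilon P^\circ$, where $P^\circ$ is the polar set. For $\xi\in N$ we have $\sigma(\xi)\le\varepsilon/2$, so $\frac23N\subset P$. This gives the first claim, and shows that $Y$ is a compact convex body.

We next show that $P\cap(-P)\subset12N$. Let $\xi\in P\cap(-P)$. Putting the unused weight on $a=0$, we can write $\xi$ as a convex combination $\sum\alpha_ka_k$ with $\sum\alpha_k\sigma(a_k)\le\varepsilon$. Let $z_+=\sum\alpha_kg(a_k)=(\xi,y_+)$, and define $z_-=(-\xi,y_-)$ in the same way.

The law of demand says that $2\langle g(a),g(a')\rangle\le\sigma(a)+\sigma(a')$. Averaging gives
$$2\langle z_\pm,g(a)\rangle\le\varepsilon+\sigma(a),\qquad \xi\cdot(y_+-y_-)=2\langle z_+,z_-\rangle\le2\varepsilon .$$
At $a=\pm\xi/2$ the first inequality reads $\sigma(\pm\xi/2)\le\varepsilon\pm\frac12\xi\cdot y_\pm$. Thus $\sigma(\xi/2)+\sigma(-\xi/2)\le3\varepsilon$, so $\xi/2\in N_{6\varepsilon}(x)$. By Lemma 2(a), $\xi\in12N$.

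It follows that any $v$ with $|v\cdot\xi|\le\varepsilon/12$ on $N$ belongs to
$$\varepsilon\,(P\cap(-P))^\circ=\operatorname{conv}(Y\cup(-Y))\subset Y-Y.$$
Let $\bar y$ be the centroid of $Y$. Minkowski's centroid inequality for convex bodies in $\mathbb R^m$ states that $-(Y-\bar y)\subset m(Y-\bar y)$. Hence $Y-Y\subset(m+1)(Y-\bar y)$. □

**Step 2:** *Let $Z=g(N)\cup(\{0\}\times Y)$. There are a point $z$ and a parallelepiped $B\subset\mathbb R^{2m}$ centered at $0$ such that:*

*(i) $z+B\subset\operatorname{conv}Z\subset\Gamma_{2\varepsilon}$, and $|Q|\le4\varepsilon$ on $B$;*

*(ii) if $|\langle\zeta,b\rangle|\le\varepsilon$ for all $b\in B$, then $\zeta\in CB$;*

*(iii) $g(N)\subset z+CB$, and the projection of $B$ on prices lies in $M/2\subset8N$;*

*(iv) $w_\varepsilon(x)\le CR$, where $R=\max_{b\in B}|b|$.*

Proof: We have $Z\subset\Gamma_\varepsilon$. By Lemma 2(b) and Step 1, $|Q|\le2\varepsilon$ on differences of points of $Z$. By (3), $\operatorname{conv}Z\subset\Gamma_{2\varepsilon}$, and

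$$|Q(\zeta-\zeta')|\le4\varepsilon\quad\text{for }\zeta,\zeta'\in\operatorname{conv}Z. \tag{A2}$$

Choose $\xi_1,\dots,\xi_m\in N$ whose determinant has at least half the supremal absolute value. By Cramer's rule, the dual basis satisfies $|\xi_i^*\cdot\xi|\le2$ on $N$. Put $v_i=\varepsilon\xi_i^*/(24(m+1))$, so that $\bar y\pm v_i\in Y$.

The $2m$ segments $[g(-\xi_i),g(\xi_i)]$ and $[(0,\bar y-v_i),(0,\bar y+v_i)]$ lie in $\operatorname{conv}Z$. So does their Minkowski average. This average is $z+B$, where $B=\{\sum t_kb_k:|t_k|\le1\}$ and
$$b_i=\frac{g(\xi_i)-g(-\xi_i)}{4m},\qquad b_{m+i}=\frac{(0,v_i)}{2m}.$$
Together with (A2), this proves (i).

The matrix of the products $\langle b_k,b_l\rangle$ has the form
$$\varepsilon\begin{pmatrix}F&-c_1I\\-c_1I&0\end{pmatrix},\qquad c_1=\frac1{192\,m^2(m+1)},$$
and the entries of $F$ are bounded by (i) and polarization. The inverse matrix has entries at most $C/\varepsilon$ in absolute value. So the $b_k$ are a basis, and (ii) follows.

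For $\xi\in N$ and $b\in B$, (A2) gives $|Q(g(\xi)-z\pm b)|\le4\varepsilon$. Hence $|\langle g(\xi)-z,b\rangle|\le2\varepsilon$, and (ii) applies. The price part of $b_i$ is $\xi_i/(2m)$ and that of $b_{m+i}$ is zero. This proves (iii).

For (iv), the equality $|\langle b_1,b_{m+1}\rangle|=c_1\varepsilon$ gives $\sqrt\varepsilon\le CR$, and (iii) gives $|g(\xi)-g(0)|\le CR$ on $N$. Finally, some unit vector $u$ has $|u\cdot\xi|\le r(M)$ on $M$. By (ii) and (iii), $(0,\varepsilon u/r(M))\in CB$, so $\varepsilon/r(M)\le CR$. □

**Step 3:** *Let $\Phi(x,y)=x-y$, and call $\Phi(z+B/2)$ the shadow of $x$. Its volume is at least $c\,\varepsilon^{(m-1)/2}w_\varepsilon(x)$.*

Proof: For a unit vector $u$, let $h=\max_{b\in B}u\cdot\Phi(b)$. Since $\langle(u,-u),b\rangle=\frac12u\cdot\Phi(b)$, property (ii) gives $(u,-u)\in C(h/\varepsilon)B$. By (i), $1=Q(u,-u)\le Ch^2/\varepsilon$. Thus $\Phi(B)$ contains a ball of radius $c\sqrt\varepsilon$ about $0$.

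Also $|b|^2=|\Phi(b)|^2-2Q(b)\le|\Phi(b)|^2+8\varepsilon$ on $B$. So $\Phi(B)$ contains a point of norm at least $cR$. Being convex, it contains a cone of volume $cR\,\varepsilon^{(m-1)/2}$. Now use (iv). □

**Step 4:** *No point lies in more than $C\rho^{-m}$ of the shadows of $a_1,\dots,a_K$.*

Proof: Return to the original coordinates, and let $z_i,B_i$ correspond to $a_i$. Suppose that the points $\zeta_i\in z_i+B_i/2$, for $i\in I$, have the same image under $\Phi$. For $i,j\in I$, the difference $\zeta=\zeta_j-\zeta_i$ has equal price and quantity parts, so $Q(\zeta)\le0$. For $b\in B_i/2$ and $b'\in B_j/2$, (i) and (A1) give
$$Q(\zeta+b'-b)\ge-8\varepsilon,\qquad Q(b)\le\varepsilon,\qquad Q(b')\le\varepsilon .$$
Taking $b'=0$ yields $\langle\zeta,b\rangle\le5\varepsilon$. Averaging the inequalities for $(b,b')$ and $(-b,-b')$ yields $\langle b,b'\rangle\le5\varepsilon$. By symmetry and (ii), $\zeta\in CB_i$ and $B_j\subset CB_i$. By (iii), $g(a_j)-g(a_i)\in CB_i$.

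Fix $i_0\in I$, and let $E$ be the projection of $B_{i_0}$ on prices. For every $i\in I$ we have shown that $a_i\in a_{i_0}+CE$. Since $B_{i_0}\subset CB_i$, property (iii) also gives $cE\subset N_\varepsilon(a_i)$. By hypothesis, the sets $a_i+c\rho E/2$ are then disjoint. They lie in $a_{i_0}+CE$, and comparing volumes gives $|I|\le C\rho^{-m}$. □

**Step 5:** *Conclusion.*

For $\varepsilon\ge m$, the constraint on $\sigma$ in the definition of $N_\varepsilon$ is vacuous and $w_\varepsilon=1$. We may therefore assume $\varepsilon\le m$.

For a point $a$ and a coordinate $l$, let $o_l\in\{0,1\}$ be the endpoint nearer to $a_l$. Let $h_l$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $h_l\varepsilon\le|a_l-o_l|$. The values of $(o_l,h_l)_{l\le m}$ divide the $a_i$ into at most $C(1+\log(\varepsilon/\varepsilon_0))^m$ classes.

Within one class, change units by $x_l\mapsto(x_l-o_l)/h_l$ and $y_l\mapsto h_ly_l$. This preserves $\sigma$ and the separation hypothesis, and quantities stay in $[0,1]^m$. In the new units, every point $a$ of the class is at distance at least $\varepsilon$ from the boundary. Hence $(\varepsilon/4)e_l\in N_\varepsilon(a)$ for all $l$, and Step 1 gives $Y\subset[-6,6]^m$. The coordinates of the prices in $a+M_\varepsilon(a)$ are at most $\max\{1,4\varepsilon\}$ in absolute value.

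By (i), all shadows of the class therefore lie in a ball of radius $C$. By Steps 3 and 4, the weights computed in the new units add up to at most $C\rho^{-m}\varepsilon^{-(m-1)/2}$.

If every $h_l$ equals $1$, these are the original weights. Otherwise $r(M_\varepsilon(a))\le2\varepsilon$ in the new units, so each new weight is at least $\frac12$, and hence at least half the original one. Summing over classes completes the proof. □

### Proof of Proposition 3:

Suppose first that $m=1$. Start at $x_1=\eta$. After trying $x_k$, put
$$\mu_k=\eta+\max\{\lambda,\pi(x_1),\dots,\pi(x_k)\}.$$
Stop if $q(x_k)\le\mu_k$, and otherwise try $x_{k+1}=\mu_k/q(x_k)$.

Each step raises the price by at least $\eta$, so there are at most $1/\eta$ trials. Profit is at most $\eta$ below $x_1$. It is at most $\mu_k$ between $x_k$ and $x_{k+1}$, or beyond $x_k$ if the search stops there. Finally, $\lambda-\pi(x_{k+1})\le q(x_k)-q(x_{k+1})$, so the shortfalls add up to at most $2$. This proves the case $m=1$.

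From now on $m\ge2$. Put
$$\gamma_j=2^{-j-5},\qquad\varepsilon_0=\eta^2,\qquad\varepsilon_j=\varepsilon_{j-1}/\gamma_j^4 ,$$
and let $J$ be the least $j$ with $\gamma_j^2\varepsilon_j\ge m$. Let $\kappa_J=\frac12$ and $\kappa_{j-1}=(1-\gamma_j)^2(1-3\gamma_j)\kappa_j$. Since $\sum_{j\ge1}5\gamma_j<\frac12$, every $\kappa_j$ is at least $\frac14$. Let $X=\eta^2\mathbb Z^m\cap[\eta^2,1-\eta^2]^m$.

A *cell of level $j$* consists of a center $a\in X$ and a finite symmetric set $S\subset N_{\varepsilon_j}(a)$ containing $0$. We require that all prices in $a+S$ have been tried, and that $E=\operatorname{conv}S$ satisfies

$$E\supset\kappa_jM_{\gamma_j^2\varepsilon_j}(a). \tag{A3}$$

By Lemma 2(a), this implies

$$E\supset\tfrac14\gamma_j^2M_{\varepsilon_j}(a). \tag{A4}$$

The *core* of the cell is $a+\gamma_j^6E$, and its *range* is $a+(1-\gamma_j)E$. Its *margin*, which the firm can compute, is
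$$\Delta=\frac{2m}{\gamma_j}\min\{1,\omega\},\qquad\omega=\max_{\xi\in S}|g(a+\xi)-g(a)|+\frac{\varepsilon_j}{r(E)} .$$

**Step 1:** *On the range of a cell, $|\pi(x)-\pi(a)|\le\Delta\le C\gamma_j^{-3}w_{\varepsilon_j}(a)$.*

Proof: Let $x$ be in the range and let $u$ be a unit vector. Then $x'=x+\gamma_jr(E)u$ lies in $a+E$. Some convex combination of $g(a+S)$ therefore has the form $(x',y)$, and it lies in $\Gamma_{\varepsilon_j}$ by Lemma 2(b). Comparing it with $g(x)$ gives $u\cdot(y-q(x))\le\varepsilon_j/(\gamma_jr(E))$. Thus $u\cdot(q(a)-q(x))\le\omega/\gamma_j$ for every $u$.

Since also $|x-a|\le\omega$ and $0\le\pi\le m$, the first inequality follows. The second follows from (A4). □

**Step 2:** *Take a cell of level $j\ge1$, write $\gamma=\gamma_j$, and let $a'\in X$ lie in its core. With at most $C\gamma^{-8m}$ trials, all in the range of this cell, the firm can build a cell of level $j-1$ centered at $a'$. Its hull satisfies $E'\supset\gamma^7E/4$.*

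Proof: Write $\varepsilon=\varepsilon_j$, $\varepsilon'=\varepsilon_{j-1}=\gamma^4\varepsilon$ and $M'=M_{4\gamma^2\varepsilon'}(a')$.

Choose $\xi_1,\dots,\xi_m\in S$ with the largest absolute determinant, and let $\Lambda$ be the lattice generated by the vectors $\gamma^8\xi_i/m$. The firm tries $a'+\xi$ for every $\xi\in\Lambda\cap(1-2\gamma)E$. It takes for $S'$ the set of those $\xi$ for which $\sigma(a'+\xi,a'-\xi)\le\varepsilon'$.

These prices lie in the range. Points of $E$ have coordinates in $[-1,1]$ in the basis $(\xi_i)$, which gives the number of trials. It remains to check (A3), that is, $\kappa_{j-1}M'\subset E'$.

For $\xi\in E/2$ we have $a'\pm\xi\in a+E$. Lemma 2(c) gives $E/4\subset N_{8\varepsilon}(a')$. Since $\gamma\le1/32$, Lemma 2(a) then gives

$$\gamma^5E\subset N_{\varepsilon'}(a'),\qquad\gamma^7E\subset M'. \tag{A5}$$

In particular $(a-a')/\gamma\in N_{\varepsilon'}(a')$. For $\xi\in M'$, convexity gives $a\pm(1-\gamma)\xi\in a'+M_{\varepsilon'}(a')$. By Lemma 2(c),
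$$(1-\gamma)^2\xi\in N_{4\gamma^3\varepsilon}(a)\subset M_{\gamma^2\varepsilon}(a).$$
Using (A3) for the given cell, we obtain
$$\kappa_{j-1}M'\subset(1-3\gamma)(E\cap M').$$

Any $\xi\in\kappa_{j-1}M'$ is a convex combination of lattice points lying in $\xi+\gamma^8E$. By (A5), $\gamma^8E\subset\gamma(E\cap M')$, so these lattice points lie in $(1-2\gamma)(E\cap M')$. They have therefore been tested. They passed the test, because Lemma 2(c) gives
$$(1-2\gamma)M'\subset N_{8\gamma\varepsilon'}(a')\subset N_{\varepsilon'}(a').$$
Thus $\xi\in E'$. The last assertion follows from (A5) and $\kappa_{j-1}\ge\frac14$. □

**Step 3:** *The search.*

All choices below are made in a fixed order.

At level $J$, as long as some $a\in X$ lies in no core of that level, the firm builds a cell at $a$. By the choice of $J$, both $N_{\varepsilon_J}(a)$ and $N_{\gamma_J^2\varepsilon_J}(a)$ equal the known box $\{\xi:a\pm\xi\in U\}$. The firm takes for $S$ the origin and the vertices of this box scaled by $\frac12$, and tries these $2^m+1$ prices.

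A cell is *retained* if $\pi(a)+\Delta\ge\lambda$. For $j=J,\dots,1$ the firm then proceeds as follows. As long as some point of $X$ lies in the core of a retained cell of level $j$ but in no core of level $j-1$, it builds a cell there by Step 2. The new cell is called a child of that retained cell.

The search ends because $X$ is finite and each center lies in its own core.

**Step 4:** *The search makes at most $C\eta^{-m}$ trials, with total shortfall at most $C\eta^{1-m}$.*

Proof: A new center lies outside the earlier cores of its level. By (A4), the centers of level $j$ satisfy the hypothesis of Proposition 2 with $\rho=\gamma_j^8/4$. Also $\log(\varepsilon_j/\varepsilon_0)\le4j\log(1/\gamma_j)$. Writing $\tau_j=\min\{1,\varepsilon_j\}^{1/2}$, we obtain
$$\sum_{\text{level }j}w_{\varepsilon_j}(a)\le\gamma_j^{-C}\tau_j^{1-m}.$$
Each weight is at least $\tau_j$, so there are at most $\gamma_j^{-C}\tau_j^{-m}$ cells of level $j$.

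The children of one cell of level $j$ have their centers in $a+\gamma_j^6E$. By Step 2, the difference of two such centers lies outside $\gamma_j^{13}E$. Comparing volumes, there are at most $C\gamma_j^{-7m}$ children, and building them takes at most $\gamma_j^{-C}$ trials.

All these trials are in the range of a retained cell. By Step 1, each has
$$\lambda-\pi(x)\le2\Delta\le C\gamma_j^{-3}w_{\varepsilon_j}(a).$$
Each initial trial at level $J$ has shortfall at most $1=w_{\varepsilon_J}(a)$.

The number of trials and the total shortfall are therefore at most
$$\sum_{j=0}^J\gamma_j^{-C}\tau_j^{-m}\qquad\text{and}\qquad\sum_{j=0}^J\gamma_j^{-C}\tau_j^{1-m},$$
respectively. We have $\tau_j\ge\eta$ and $\varepsilon_j\ge\eta^22^{2j^2}$ for all $j$. For $2\le j\le J$, the minimality of $J$ gives $\varepsilon_{j-2}<m$, so
$$\tau_j\ge(\varepsilon_{j-2}/m)^{1/2}\ge c\,\eta\,2^{(j-2)^2}.$$
Since $m\ge2$, the factor $2^{-(m-1)(j-2)^2}$ is summable against $\gamma_j^{-C}=2^{C(j+5)}$. The two sums are thus at most $C\eta^{-m}$ and $C\eta^{1-m}$. □

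**Step 5:** *The search is accurate to within $C\eta$.*

Proof: Take any $x^\circ\in U$, and round $(1-\eta)x^\circ$ up to a point $x\in X$. By Lemma 1, $\pi(x)\ge\pi(x^\circ)-4m\eta$. If $\pi(x)<\lambda$, then $\pi(x^\circ)\le\lambda+4m\eta$, as required.

Suppose that $\pi(x)\ge\lambda$. By Step 1, every cell whose core contains $x$ is retained. By induction on the level, $x$ lies in the core of a cell of level $0$. So $x=\sum\alpha_kx_k$ is a convex combination of the tried prices $a+S$ of that cell.

Put $y=\sum\alpha_kq(x_k)$. By Lemma 2(b), $(x,y)\in\Gamma_{\eta^2}$, and Lemma 1 gives $x\cdot y\ge\pi(x^\circ)-4m\eta$. Finally, by (3) with $z'=0$ and Lemma 2(b),
$$\sum_k\alpha_k\pi(x_k)=x\cdot y-\tfrac12\sum_{k,l}\alpha_k\alpha_l\,\sigma(x_k,x_l)\ge x\cdot y-\eta^2 .$$
One of the tried prices therefore earns at least $\pi(x^\circ)-5m\eta$. As $x^\circ$ was arbitrary, the proposition is proved. □
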